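\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}}\ }

\title{Gradient Q$(\sigma,\lambda)$ without Boundedness or Non-Singularity:\\
Sharp Step-Size Thresholds and Almost Sure Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GQ$(\sigma,\lambda)$ is a two-timescale gradient temporal difference algorithm with eligibility traces. Its convergence theorem assumes bounded iterates and a non-singular key matrix. Recent work removes the boundedness assumption for algorithms of this type, but needs a unique equilibrium and gives no rate. We prove that the unprojected iterates converge almost surely to a single minimizer of the mean squared projected Bellman error, for arbitrary features, even when the projected Bellman equation has many solutions or none. The result also covers GQ$(\lambda)$ and TDC$(\lambda)$, whose importance-weighted traces may have infinite variance. We give almost sure rates in terms of a tail index $\kappa\in(1,\infty]$ of the trace. With bounded rewards, one fixed step-size schedule attains the error $O(k^{-\min\{1/2,\,1-1/\kappa\}+\epsilon})$ on every problem. Examples show that our step-size thresholds and all our exponents are sharp. In particular, the Robbins--Monro conditions do not guarantee that GQ$(\lambda)$ is stable.
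\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in large state spaces relies on function approximation, and often on data generated by a policy other than the one being evaluated. Ordinary temporal difference (TD) learning can diverge in this setting. Gradient TD methods \cite{sutton09,maei10} instead minimize the \emph{mean squared projected Bellman error} (MSPBE), using a slow parameter $\theta_k$ with step-size $\alpha_k$ and a fast parameter $\omega_k$ with step-size $\beta_k$.

Yang et al.~\cite{yang19} introduced GQ$(\sigma,\lambda)$, a method of this kind that interpolates between sampled and expected backups. Their Theorem 1 states almost sure convergence when the iterates stay in a bounded region, the key matrix $A$ is non-singular and the step-sizes are square summable. Its proof applies Borkar's theorem \cite{borkar97} and treats the noise as a martingale difference, which it generally is not along a trajectory.

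Stronger results are available for related algorithms. Yu~\cite{yu17} treats Markovian data, importance-weighted traces and singular problems, but constrains the two-timescale iterates to bounded sets. The closest work to ours is by Mahadevan et al.~\cite{maha26}, who prove stability and convergence of unprojected two-timescale recursions with Markovian noise, including off-policy TDC$(\lambda)$. They require unique globally stable equilibria and obtain no rate. For singular $A$, Na and Lee~\cite{na26} modify the algorithm by regularization. Non-unique solutions have also been studied for single-timescale TD \cite{wang24,xie25}, and for two timescales with martingale noise \cite{chandak25}. The sharp two-timescale rates of \cite{konda04,mokkadem06,kaledin20,haque24,hu24} need a non-singular drift and noise of finite variance, whereas off-policy traces can have infinite variance \cite{yu12}. The almost sure rates of \cite{liu26} concern a single timescale and uniformly Lipschitz updates.

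In this paper we analyze the unmodified algorithms along one trajectory, and obtain three results.
\begin{itemize}
\item \emph{Convergence.} The iterates converge to a single point, without projection and without assuming boundedness, non-singularity, independent features or finite trace variance (Theorem~\ref{thm:conv}).
\item \emph{Rates.} For bounded rewards we give almost sure rates in the same generality (Theorem~\ref{thm:rate}). To our knowledge they are the first rates for unprojected two-timescale gradient TD learning that allow traces of infinite variance, and the first for convergence to a point when $A$ is singular.
\item \emph{Sharpness.} Let $\alpha_k\asymp k^{-a}$ and $\beta_k\asymp k^{-b}$ with $0<b<a\le1$. For bounded rewards, convergence on all problems of tail index at least $\kappa$ is guaranteed exactly when $b>1/\kappa$ and $a+b>1$ (Corollary~\ref{cor:power}). None of our rate exponents can be increased (Proposition~\ref{prop:sharp}).
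\end{itemize}

We borrow several ideas: the Poisson equation decomposition of Markovian noise \cite{bmp90}, decoupling of timescales by a change of variables \cite{konda04,mokkadem06}, and comparison with a running maximum of the iterates \cite{maha26}. The index $\kappa$ is a Markov version of Kesten's exponent \cite{kesten73}. On a single timescale, the trade-off between moments and step-sizes for martingale noise appears in \cite{nguyen26}, and step-sizes that are not square summable, with the resulting Markovian bias, are studied in \cite{lauand24}. Our argument adds two observations. First, a heavy-tailed trace is known before the next transition is drawn, and the Poisson equation has a solution affine in the trace, so the noise is conditionally bounded. Second, after decoupling, the total late displacement along $\ker A$ is a vanishing fraction of the running maximum. This yields stability even though there is no restoring force along $\ker A$.

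\section{Background and Notations}

We consider a Markov decision process with finite state and action sets $\mathcal S,\mathcal A$, discount factor $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\mu$. The pairs $X_k=(S_k,A_k)$ form a Markov chain on $\mathcal X=\{(s,a):\mu(a|s)>0\}$ with transition matrix $P$. Let $\F_k$ be generated by $X_0,R_1,X_1,\dots,R_k,X_k$. Given $\F_k$, the law of $(R_{k+1},X_{k+1})$ depends only on $X_k$. We write $\xi$ for the stationary distribution and $\Xi=\mathrm{diag}(\xi)$.

The feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is arbitrary. Let $\mathcal V$ be the span of its values, $\phi_k=\phi(X_k)$, and $\Phi$ the matrix with rows $\phi(x)^\top$, $x\in\mathcal X$. We use $|\cdot|$ for the Euclidean and operator norms and $M^+$ for the pseudoinverse of $M$. The letter $C$ denotes a finite constant that may change from line to line. It does not depend on time indices, but may depend on the sample path unless it is called deterministic.

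\subsection{A Common Form for Gradient TD Algorithms}

Starting from fixed $\theta_0,\omega_0$ and $e_0=\phi_0$, we study the iteration
\begin{equation}\label{eq:alg}
\begin{aligned}
\delta_k&=R_{k+1}+\Delta_k^\top\theta_k, &
\theta_{k+1}&=\theta_k+\alpha_k(\delta_ke_k-\psi_ke_k^\top\omega_k),\\
e_{k+1}&=g_ke_k+\phi_{k+1}, &
\omega_{k+1}&=\omega_k+\beta_k(\delta_ke_k-\phi_k\phi_k^\top\omega_k).
\end{aligned}
\end{equation}
Here $g_k=g(X_k,X_{k+1})\ge0$, and $\Delta_k,\psi_k\in\mathcal V$ are fixed functions of $(X_k,X_{k+1})$ such that
\begin{equation}\label{eq:psi}
\E[\psi_k-\Delta_k\mid\F_k]=\phi_k-\E[g_k\phi_{k+1}\mid\F_k].
\end{equation}
For $\sigma,\lambda\in[0,1]$ put $\bar\phi_k=\sum_a\pi(a|S_k)\phi(S_k,a)$, $\phi_k^\sigma=\sigma\phi_k+(1-\sigma)\bar\phi_k$ and $\rho_k=\pi(A_k|S_k)/\mu(A_k|S_k)$. Three instances of (\ref{eq:alg}) are
\begin{center}
\begin{tabular}{lccc}
\hline
 & $g_k$ & $\Delta_k$ & $\psi_k$\\ \hline
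GQ$(\sigma,\lambda)$ \cite{yang19} & $\gamma\lambda$ & $\gamma\phi^\sigma_{k+1}-\phi_k$ & $\gamma\phi^\sigma_{k+1}-\gamma\lambda\phi_{k+1}$\\
GQ$(\lambda)$ \cite{maei10} & $\gamma\lambda\rho_{k+1}$ & $\gamma\bar\phi_{k+1}-\phi_k$ & $\gamma(1-\lambda)\bar\phi_{k+1}$\\
TDC$(\lambda)$ \cite{yu17,maha26} & $\gamma\lambda\rho_k$ & $\rho_k(\gamma\phi_{k+1}-\phi_k)$ & $\gamma(1-\lambda)\rho_k\phi_{k+1}$\\ \hline
\end{tabular}
\end{center}
In the first row, $\psi_ke_k^\top$ is the matrix $\gamma v_\sigma$ of \cite{yang19}. The other rows assume that $\mu(a|s)>0$ whenever $\pi(a|s)>0$. In the last row the features depend only on the state, and $\rho_kR_{k+1}$ plays the role of the reward. Identity (\ref{eq:psi}) is immediate in each case.

Define nonnegative matrices $K_p(x,x')=P(x,x')g(x,x')^p$ for $p\ge1$, and write $\mathrm{spr}$ for the spectral radius.

\begin{assumption}\label{ass:data}
The chain $X_k$ is irreducible, the rewards have finite second moments, and $\mathrm{spr}(K_1)<1$.
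\end{assumption}

The last condition holds for all three algorithms, since the rows of $K_1$ sum to $\gamma\lambda$. Let $\bar R(x)=\E[R_{k+1}|X_k=x]$ and let $\bar\Delta$ have rows $\E[\Delta_k^\top|X_k=x]$. The mean dynamics are described by
\[
A=\Phi^\top\Xi(I-K_1)^{-1}\bar\Delta,\qquad
\bb=\Phi^\top\Xi(I-K_1)^{-1}\bar R,\qquad
M=\Phi^\top\Xi\Phi,\qquad B=M+A^\top .
\]
The vectors $e_k$, $\bb$ and the columns of $A$ lie in $\mathcal L=\mathrm{range}(M)$. A component of $\omega_0$ orthogonal to $\mathcal L$ is neither used nor changed by (\ref{eq:alg}), so we take $\omega_0\in\mathcal L$.

We always have $\mathcal V^\perp\subseteq\ker A$. We call the problem \emph{degenerate} if the inclusion is strict. In particular, a problem with non-singular $A$ is non-degenerate.

\subsection{Tail Index of the Trace}

The \emph{tail index} is
\[
\kappa=\sup\{p\ge1:\mathrm{spr}(K_p)<1\},
\]
with the convention $1/\infty=0$. Continuity of the spectral radius gives $\kappa>1$. Moreover $\mathrm{spr}(K_p)<1$ for all $p\in[1,\kappa)$, because $(K_p^n\mathbf 1)(x)=\E_x[(g_0\cdots g_{n-1})^p]$ and $t^p\le t+t^{p'}$ for $t\ge0$ and $1\le p\le p'$. For GQ$(\sigma,\lambda)$ we have $\kappa=\infty$. With importance weights, every $\kappa>1$ occurs.

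\section{Gradient TD Learning with Unsuitable Step-Sizes}

We first identify the obstructions that any convergence theorem must exclude. By \emph{power step-sizes} we mean
\begin{equation}\label{eq:power}
\alpha_k=(k+k_0)^{-a},\qquad\beta_k=(k+k_0)^{-b},\qquad 0<b<a\le1,\quad k_0\ge1 .
\end{equation}

\subsection{Two Counterexamples}

\textbf{Example 1 (heavy traces).} Fix $\kappa\in(1,\infty)$ and $\lambda\in(0,1]$. Put $p_0=(\gamma\lambda)^{\kappa/(\kappa-1)}$ and $G=\gamma\lambda/p_0=p_0^{-1/\kappa}$. There is one state and there are two actions $0,1$, with $\mu(1)=p_0$, $\pi(1)=1$ and $\phi\equiv1$. The rewards are independent fair signs, independent of the actions. We run GQ$(\lambda)$, so $g_k=GA_{k+1}$. Since $\mathrm{spr}(K_p)=p_0^{1-p/\kappa}$, the tail index is $\kappa$. Also $A=-(1-\gamma)/(1-\gamma\lambda)\ne0$ and $\bb=0$.

\medskip\noindent
\textbf{Example 2 (bounded traces).} The states are $\pm1$, and the transitions do not depend on the action. Policy $\mu$ always takes action $0$ and $\pi$ always takes action $1$. Let $\phi(s,0)=1$ and $\phi(s,1)=\psi(s)/\gamma$ for a function $\psi$. Then GQ$(\sigma,\lambda)$ with $\sigma=\lambda=0$ has $\psi_k=\psi(S_{k+1})$ and reads
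\begin{equation}\label{eq:scalar}
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\big(R_{k+1}+(\psi_k-1)\theta_k-\psi_k\omega_k\big),\\
\omega_{k+1}&=\omega_k+\beta_k\big(R_{k+1}+(\psi_k-1)\theta_k-\omega_k\big).
\end{aligned}
\end{equation}
We start at $(\theta_0,\omega_0)=(1,0)$, write $\varsigma_k=S_{k+1}$, and use five cases.
\begin{center}
\begin{tabular}{cccccc}
\hline
Case & $\varsigma_k$ & $\psi_k$ & $R_{k+1}$ & $A$ & $\bb$\\ \hline
(a) & alternating & $1+\varsigma_k$ & $0$ & $0$ & $0$\\
(b) & i.i.d.\ fair & $0$ & $\varsigma_k$ & $-1$ & $0$\\
(c) & alternating & $\varsigma_k$ & $\varsigma_k$ & $-1$ & $0$\\
(d) & i.i.d.\ fair & $1+\varsigma_k$ & $1$ & $0$ & $1$\\
(e) & i.i.d.\ fair & $3/2$ & $0$ & $1/2$ & $0$\\ \hline
\end{tabular}
\end{center}

\subsection{Instability Analysis}

\begin{proposition}\label{prop:div}
\begin{enumerate}
\item[(i)] In Example 1, if $\beta_k$ is nonincreasing and $\sum_k\beta_k^\kappa=\infty$, then $\sup_k|\omega_k|=\infty$ almost surely.
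\item[(ii)] In Example 2(a), with power step-sizes, $a+b\le1$ and $k_0$ large enough, $\theta_k\to\infty$.
\item[(iii)] In Example 2(e), if $\sum_k\alpha_k=\infty$ and $\beta_k\le\min\{1,\alpha_k/12\}$, then $\theta_k\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix E. \end{proof}

For $\kappa<2$, part (i) includes the square summable step-sizes with $1/2<b\le1/\kappa$. Part (iii) concerns the order of the timescales. Theorem 1 of \cite{yang19} is printed with $\beta_k/\alpha_k\to0$, although the derivation there makes $\omega$ the fast variable. The printed order allows divergence, so we use $\alpha_k/\beta_k\to0$.

\section{Gradient Q$(\sigma,\lambda)$ without Boundedness or Non-Singularity}

\subsection{Objective Function}

For arbitrary features the objective is
\[
\mathrm{MSPBE}(\theta)=\tfrac12(A\theta+\bb)^\top M^+(A\theta+\bb).
\]
Its Hessian $H=A^\top M^+A$ has kernel $\ker A$ and is positive definite on $\mathrm{range}(A^\top)$. Let $\Pi$ be the orthogonal projection onto this range, and $q_H$ the least positive eigenvalue of $H$. We set $q_H=1$ if $H=0$. The minimizers form a nonempty affine space $\Theta^*=\theta^\circ+\ker A$. The vector
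\[
\omega^*=M^+(A\theta^\circ+\bb)
\]
does not depend on the choice of $\theta^\circ\in\Theta^*$, and satisfies $A^\top\omega^*=0$. It is nonzero exactly when the projected Bellman equation $A\theta+\bb=0$ has no solution.

\subsection{Derivation of the Error Recursions}

Define the noise $\zeta_k=(\zeta_k^\theta,\zeta_k^\omega)$ by
\[
\theta_{k+1}-\theta_k=\alpha_k(A\theta_k+\bb-B\omega_k+\zeta^\theta_k),\qquad
\omega_{k+1}-\omega_k=\beta_k(A\theta_k+\bb-M\omega_k+\zeta^\omega_k),
\]
and put
\[
\eta_k=\alpha_k/\beta_k,\qquad u_k=\Pi(\theta_k-\theta^\circ),\qquad w_k=\omega_k-\omega^*,\qquad y_k=w_k-M^+Au_k\in\mathcal L .
\]
Then $|u_k|=\mathrm{dist}(\theta_k,\Theta^*)$, and $\frac12u_k^\top Hu_k$ is the excess MSPBE. We have $A\theta_k+\bb-M\omega_k=-My_k$ and $A^\top\omega_k=Hu_k+A^\top y_k$. Hence the mean direction of $\theta_k$ is $-Hu_k-By_k$, and
\begin{align}
u_{k+1}&=u_k-\alpha_kHu_k-\alpha_k\Pi By_k+\alpha_k\Pi\zeta^\theta_k,\label{eq:u}\\
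y_{k+1}&=y_k-\beta_kMy_k+\beta_k\eta_kM^+A(Hu_k+By_k)+\beta_k\zeta^\omega_k-\alpha_kM^+A\zeta^\theta_k.\label{eq:y}
\end{align}
The term $\alpha_kBy_k$ also moves $\theta_k$ along $\ker A$, and it need not be absolutely summable. It cancels in the variable $\vartheta_k=\theta_k-\eta_kBM^+w_k$, for which
\begin{equation}\label{eq:dec}
\vartheta_{k+1}=\vartheta_k-\alpha_kHu_k+\alpha_k(\zeta_k^\theta-BM^+\zeta_k^\omega)+(\eta_k-\eta_{k+1})BM^+w_{k+1}.
\end{equation}

Let
\[
z_k=(\theta_k,\omega_k,1),\qquad Z_n=\max_{k\le n}|z_k|,\qquad h_k=1+|e_k|.
\]
Put $\iota_{k+1}=0$ if the rewards are bounded, and $\iota_{k+1}=R_{k+1}-\bar R(X_k)$ otherwise.

\begin{proposition}\label{prop:poisson}
Under Assumption~\ref{ass:data}, there are adapted matrices $U_k$ and $D_{k+1}$ with $\E[D_{k+1}|\F_k]=0$ such that
\[
\zeta_k=(D_{k+1}+U_k-U_{k+1})z_k+\iota_{k+1}(e_k,e_k),\qquad |D_{k+1}|+|U_k|+|U_{k+1}|\le Ch_k ,
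\]
where $C$ is deterministic.
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

\subsection{Convergence Analysis}

\begin{assumption}\label{ass:step}
The step-sizes are deterministic, positive and nonincreasing. They satisfy $\sum_k\alpha_k=\infty$, $\eta_k\to0$, and $\beta_k=O(k^{-b})$ for some $b\in(1/\kappa,1]$. If the rewards are unbounded, then also $\sum_k\beta_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{ass:deg}
If the problem is degenerate, then $\sum_k\alpha_k\beta_k<\infty$ and $\sum_k|\eta_k-\eta_{k+1}|<\infty$.
\end{assumption}

Unlike \cite{yang19}, we ask for deterministic monotone step-sizes. For GQ$(\sigma,\lambda)$, all such Robbins--Monro step-sizes with $\eta_k\to0$ satisfy Assumption~\ref{ass:step} with $b=1/2$. Assumption~\ref{ass:deg} is void when $A$ is non-singular.

\begin{theorem}[Convergence]\label{thm:conv}
Under Assumptions~\ref{ass:data}--\ref{ass:deg}, the iterates (\ref{eq:alg}) satisfy
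\[
(\theta_k,\omega_k)\to(\theta_\infty,\omega^*)\quad\text{almost surely},
\]
where $\theta_\infty$ is a random point of $\Theta^*$. If the problem is non-degenerate, $\theta_\infty$ is the Euclidean projection of $\theta_0$ onto $\Theta^*$.
\end{theorem}

The proof uses a noise estimate that does not presuppose stability, and a deterministic estimate for linear recursions. For a step-size sequence $s$, write
\[
t^s_{m,n}=\sum_{m\le k<n}s_k,\qquad T^s_{m,n}=\sum_{m\le k<n}s_k\zeta_k .
\]

\begin{lemma}\label{lem:noise}
Let Assumptions~\ref{ass:data} and~\ref{ass:step} hold. Let $s$ be $\alpha$ or $\beta$, with $s_k=O(k^{-c})$ and $c\ge b$. Almost surely, each of the following bounds holds for all large $m$ and all $n>m$, with a random sequence $\varepsilon_m\to0$.
\begin{enumerate}
\item[(i)] $|T^s_{m,n}|\le\varepsilon_mZ_n(1+t^s_{m,n})$. For bounded rewards we may take $\varepsilon_m=O(m^{-r})$ for any $r<\min\{c/2,\,c-1/\kappa,\,b\}$.
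\item[(ii)] If $\sum_ks_k\beta_k<\infty$, then $|T^s_{m,n}|\le\varepsilon_mZ_n$. For bounded rewards and $c+b>1$ we may take $\varepsilon_m=O(m^{-r})$ for any $r<\min\{c-1/2,\,c-1/\kappa,\,c+b-1\}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendices B and C. \end{proof}

\begin{lemma}\label{lem:lin}
Let $Q$ be symmetric positive definite on a Euclidean space, with least eigenvalue $q$. Let $0<s_k\to0$ and $r\ge0$, and if $r>0$ assume $\liminf_kks_k>r/q$. There are $m_0$, $C$ and $c_0>0$, depending only on $Q,r,s$, such that every solution of $x_{k+1}=x_k-s_kQx_k+s_kp_k+f_k$ satisfies, for $n>m\ge m_0$,
\[
n^r|x_n|\le e^{-c_0t^s_{m,n}}m^r|x_m|+C\max_{m\le j<n}j^r\Big(|p_j|+\frac{|\sum_{j\le k<n}f_k|}{1+t^s_{j,n}}\Big).
\]
\end{lemma}
\begin{proof} See Appendix D. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix a sample path on which Lemma~\ref{lem:noise} holds with $c=b$. Note that $|u_k|+|y_k|+|w_k|\le CZ_k$ and $t^\alpha_{m,n}\le Ct^\beta_{m,n}$.

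\step{Step 1: (The fast error)} \emph{We have $|y_n|/Z_n\to0$.}

Apply Lemma~\ref{lem:lin} to (\ref{eq:y}) on $\mathcal L$, with $Q=M$, $s=\beta$, $r=0$ and
\[
p_k=\eta_kM^+A(Hu_k+By_k),\qquad f_k=\beta_k\zeta_k^\omega-\alpha_kM^+A\zeta_k^\theta .
\]
By Lemma~\ref{lem:noise}(i), for large $m$ and all $n>m$,
\[
|y_n|\le e^{-c_0t^\beta_{m,n}}|y_m|+CZ_n\sup_{j\ge m}(\eta_j+\varepsilon_j).
\]
Divide by $Z_n\ge1$, let $n\to\infty$, and then let $m\to\infty$.

\step{Step 2: (The distance to $\Theta^*$)} \emph{We have $|u_n|/Z_n\to0$.}

If $A=0$ then $u_n=0$. Otherwise apply Lemma~\ref{lem:lin} to (\ref{eq:u}) on $\mathrm{range}(A^\top)$, with $Q=H$, $s=\alpha$, $r=0$, $p_k=-\Pi By_k$ and $f_k=\alpha_k\Pi\zeta_k^\theta$. This gives
\[
|u_n|\le e^{-c_0t^\alpha_{m,n}}|u_m|+CZ_n\sup_{j\ge m}\big(|y_j|/Z_j+\varepsilon_j\big),
\]
and we conclude as in Step 1.

\step{Step 3: (The motion along $\ker A$)} \emph{There is $\varepsilon'_m\to0$ such that, for large $m$ and all $n>m$,}
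\begin{equation}\label{eq:ker}
|(I-\Pi)(\theta_n-\theta_m)|\le\varepsilon_m'Z_n .
\end{equation}

The increments of $\theta_k$ lie in $\mathcal V$. In the non-degenerate case $\mathcal V=(\ker A)^\perp$, so the left side is zero. In the degenerate case, sum (\ref{eq:dec}) and use $(I-\Pi)H=0$ to obtain
\begin{equation}\label{eq:ker2}
|(I-\Pi)(\theta_n-\theta_m)|\le C|T^\alpha_{m,n}|+C\Big(\eta_m+\eta_n+\sum_{k\ge m}|\eta_k-\eta_{k+1}|\Big)\max_{m\le k\le n}|w_k| .
\end{equation}
Assumption~\ref{ass:deg} and Lemma~\ref{lem:noise}(ii) now give (\ref{eq:ker}).

\step{Step 4: (Stability and convergence)}
We have $\theta_n=\Pi\theta^\circ+u_n+(I-\Pi)\theta_n$ and $\omega_n=\omega^*+y_n+M^+Au_n$. By Steps 1--3 there is an $m$ such that
\[
|z_n|\le C+|\theta_m|+Z_n/2\qquad\text{for all }n>m .
\]
Since $Z_n$ is nondecreasing, $Z_n\le\max\{Z_m,\,C+|\theta_m|+Z_n/2\}$. Hence $\sup_nZ_n<\infty$. Steps 1 and 2 now give $y_n,u_n\to0$, and (\ref{eq:ker}) shows that $(I-\Pi)\theta_n$ is a Cauchy sequence. In the non-degenerate case this sequence is constant, which identifies the limit.
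\end{proof}

\subsection{Convergence Rates}

\begin{theorem}[Almost sure rates]\label{thm:rate}
Let Assumptions~\ref{ass:data}--\ref{ass:deg} hold and let the rewards be bounded. Suppose that $\eta_k$ is nonincreasing, $\eta_k=O(k^{-(a-b)})$ for some $a\in[b,1]$, and $\liminf_kk\alpha_k\ge1/(2q_H)$. Then almost surely, for every $\epsilon>0$,
\begin{align*}
|\omega_k-\omega^*|&=O(k^{-r_\omega+\epsilon}), & r_\omega&=\min\{b/2,\ b-1/\kappa\},\\
\mathrm{dist}(\theta_k,\Theta^*)&=O(k^{-r_\theta+\epsilon}), & r_\theta&=\min\{a/2,\ a-1/\kappa,\ b\}.
\end{align*}
The excess MSPBE is therefore $O(k^{-2r_\theta+\epsilon})$. For non-degenerate problems, $|\theta_k-\theta_\infty|=\mathrm{dist}(\theta_k,\Theta^*)$. For degenerate problems with $a+b>1$,
\[
|\theta_k-\theta_\infty|=O(k^{-r_\infty+\epsilon}),\qquad r_\infty=\min\{a-1/2,\ a-1/\kappa,\ a+b-1\}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:conv}, $Z_n$ is bounded. Since $\alpha_k=O(k^{-a})$, Lemma~\ref{lem:noise}(i) holds with every exponent below $r_\omega$ for $s=\beta$, and every exponent below $r_\theta$ for $s=\alpha$. Also $r_\omega\le r_\theta\le1/2$. The lower bound on $k\alpha_k$ implies $k\beta_k\to\infty$. Thus Lemma~\ref{lem:lin} applies to both $(M,\beta)$ and $(H,\alpha)$ for all $r\in[0,1/2)$. If $A=0$, the bounds on $u_k$ below are trivial.

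\step{Step 1: (The fast rate)}
Fix $0<r<r_\omega$. For large $m$, put $\bar u_n=\max_{m\le k\le n}k^r|u_k|$ and $\bar y_n=\max_{m\le k\le n}k^r|y_k|$. Apply Lemma~\ref{lem:lin} with this $r$ to (\ref{eq:y}) and (\ref{eq:u}), choosing $p_k,f_k$ as in the previous proof. We get
\[
\bar y_n\le m^r|y_m|+C+C\eta_m(\bar u_n+\bar y_n),\qquad
\bar u_n\le m^r|u_m|+C+C\bar y_n ,
\]
where $C$ does not depend on $m$ or $n$. Choose $m$ with $C(C+1)\eta_m\le1/2$ and substitute the second inequality into the first. It follows that $\bar y_n$ and $\bar u_n$ are bounded. Hence $w_k=O(k^{-r})$.

\step{Step 2: (The slow rate)}
Fix $0<r<r_\theta$. Since $a-b+r_\omega=\min\{a-b/2,\,a-1/\kappa\}\ge r_\theta$, Step 1 gives
\begin{equation}\label{eq:etaw}
\eta_j\sup_{k\ge j}|w_k|=O(j^{-r}).
\end{equation}
By (\ref{eq:dec}), the vector $x_k=\Pi(\vartheta_k-\theta^\circ)=u_k-\eta_k\Pi BM^+w_k$ satisfies the recursion of Lemma~\ref{lem:lin} with $Q=H$, $s=\alpha$ and
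\[
p_k=-\eta_kHBM^+w_k,\qquad
f_k=\alpha_k\Pi(\zeta_k^\theta-BM^+\zeta_k^\omega)+(\eta_k-\eta_{k+1})\Pi BM^+w_{k+1}.
\]
By (\ref{eq:etaw}), the monotonicity of $\eta_k$ and Lemma~\ref{lem:noise}(i),
\[
|p_j|\le Cj^{-r},\qquad\Big|\sum_{j\le k<n}f_k\Big|\le Cj^{-r}(1+t^\alpha_{j,n}).
\]
Thus $x_k=O(k^{-r})$, and (\ref{eq:etaw}) gives $u_k=O(k^{-r})$.

\step{Step 3: (The distance to the limit)}
We have $\theta_m-\theta_\infty=u_m+(I-\Pi)(\theta_m-\theta_\infty)$. The last term vanishes for non-degenerate problems. Otherwise fix $0<r<r_\infty$, and note that $r_\infty\le r_\theta$ because $a\le1$. Let $n\to\infty$ in (\ref{eq:ker2}). Lemma~\ref{lem:noise}(ii) with $c=a$ and (\ref{eq:etaw}) bound the right side by $Cm^{-r}$. Step 2 bounds $u_m$.
\end{proof}

The user need not know $\kappa$, $q_H$, or whether the problem is degenerate. A schedule of order $(\log k)/k$, of the kind used for tabular TD in \cite{peng26}, adapts to all three.

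\begin{corollary}\label{cor:univ}
Let $\alpha_k=\log(k+8)/(k+8)$ and $\beta_k=\log^2(k+8)/(k+8)$. Under Assumption~\ref{ass:data} alone, the conclusion of Theorem~\ref{thm:conv} holds. If the rewards are bounded, then almost surely, for every $\epsilon>0$,
\[
|\theta_k-\theta_\infty|+|\omega_k-\omega^*|=O\big(k^{-\min\{1/2,\,1-1/\kappa\}+\epsilon}\big).
\]
For GQ$(\sigma,\lambda)$ this is $O(k^{-1/2+\epsilon})$, for all $\sigma,\lambda\in[0,1]$ and all features.
\end{corollary}
\begin{proof}
The step-size hypotheses of both theorems hold for every $a=b\in(\max\{1/2,1/\kappa\},1)$. Let $b\uparrow1$.
\end{proof}

\subsection{Sharpness}

\begin{corollary}\label{cor:power}
Fix $\kappa\in(1,\infty]$ and $0<b<a\le1$. Consider all problems that satisfy Assumption~\ref{ass:data} and have bounded rewards and tail index at least $\kappa$. The power step-sizes (\ref{eq:power}) give almost sure convergence of $(\theta_k,\omega_k)$ on all these problems, for every $k_0$ and every initial point, if and only if
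\[
b>1/\kappa\qquad\text{and}\qquad a+b>1 .
\]
They do so on all the non-degenerate ones if and only if $b>1/\kappa$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:conv}. Necessity is Proposition~\ref{prop:div}(i) and (ii).
\end{proof}

The next result shows that every term in $r_\omega$, $r_\theta$ and $r_\infty$ is needed.

\begin{proposition}\label{prop:sharp}
The following hold almost surely.
\begin{enumerate}
\item[(i)] Consider Example 1 under Assumption~\ref{ass:step}, and fix $r\ge0$. If $\sum_k(k^r\beta_k)^\kappa=\infty$, then $\limsup_kk^r|\omega_k|=\infty$. If $\sum_k(k^r\alpha_k)^\kappa=\infty$, then $\limsup_kk^r|\theta_k|=\infty$. The latter series diverges for every $r>1-1/\kappa$.
\item[(ii)] Consider Example 2 with power step-sizes. In case (b), neither $k^{b/2}\omega_k$ nor $k^{a/2}\theta_k$ is bounded. In case (c), $k^b\theta_k\not\to0$. If $a+b>1$, then $k^{a-1/2}(\theta_k-\theta_\infty)$ is unbounded in case (d), and $\theta_\infty-\theta_k\asymp k^{1-a-b}$ in case (a) with $k_0$ large enough.
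\end{enumerate}
\end{proposition}
\begin{proof} See Appendix E. \end{proof}

For $\alpha_k\asymp k^{-a}$ and $\beta_k\asymp k^{-b}$, part (i) applies with $r=b-1/\kappa$ and $r=a-1/\kappa$. Its last sentence shows that when $\kappa\le2$, no schedule satisfying Assumption~\ref{ass:step} improves the exponent in Corollary~\ref{cor:univ}.

\section{Conclusions}

We have shown that GQ$(\sigma,\lambda)$, GQ$(\lambda)$ and TDC$(\lambda)$ converge along a single trajectory to a minimizer of the MSPBE, with no projection, regularization or rank condition. Two effects restrict power step-sizes: large traces force $b>1/\kappa$, and the Markovian bias accumulated along $\ker A$ forces $a+b>1$. Together with the usual central limit fluctuations, they determine the worst-case almost sure exponents. Our rates are asymptotic, with constants that depend on the sample path. We have not addressed finite-sample bounds or infinite state spaces.

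\appendix

\section*{Appendix A: Proof of Proposition~\ref{prop:poisson}}

Since $P$ is finite and irreducible, the range of $I-P$ consists of the functions with $\xi$-mean zero. Aperiodicity is not needed for this.

\textbf{Step 1: Terms that are linear in the trace.}
Let $f_k$ be a fixed bounded scalar function of $(X_k,R_{k+1},X_{k+1})$, and $\bar f(x)=\E[f_k|X_k=x]$. Put
\[
\chi=(I-K_1)^{-1}\bar f,\qquad m_f=\sum_x\xi(x)\chi(x)\phi(x)=\Phi^\top\Xi(I-K_1)^{-1}\bar f .
\]
The function $P(\chi\phi)-m_f$ has $\xi$-mean zero, so it equals $\nu-P\nu$ for some $\nu:\mathcal X\to\mathbb R^d$. Set $U^f_k=\chi(X_k)e_k+\nu(X_k)$. By the trace recursion,
\[
\E[U^f_{k+1}|\F_k]=(K_1\chi)(X_k)e_k+P(\chi\phi)(X_k)+P\nu(X_k)=U_k^f-\bar f(X_k)e_k+m_f .
\]
Therefore $D^f_{k+1}=f_ke_k-m_f-U^f_k+U^f_{k+1}$ is a martingale difference. Since $h_{k+1}\le Ch_k$ with deterministic $C$, the vectors $D^f_{k+1}$, $U^f_k$ and $U^f_{k+1}$ are bounded by a deterministic multiple of $h_k$.

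\textbf{Step 2: Identification of the means.}
Apply Step 1 to $R_{k+1}-\iota_{k+1}$ and to the coordinates of $\Delta_k$ and $\psi_k$. The constants for $(R_{k+1}-\iota_{k+1})e_k$ and $e_k\Delta_k^\top$ are $\bb$ and $A$. By (\ref{eq:psi}), the matrix with rows $\E[\psi_k^\top|X_k=x]$ is $\bar\Delta+(I-K_1)\Phi$. Hence the constant for $e_k\psi_k^\top$ is $A+M=B^\top$.

Finally choose $W$ with $W-PW=\phi\phi^\top-M$. Then
\[
\phi_k\phi_k^\top-M=\big(W(X_{k+1})-PW(X_k)\big)+W(X_k)-W(X_{k+1}),
\]
where the bracket is a bounded martingale difference. Assembling these blocks proves the proposition. \qed

\section*{Appendix B: Pathwise Bounds on the Trace}

We begin with a standard maximal inequality.

\begin{lemma}\label{lem:ville}
Let $d_{k+1}$ be finite-dimensional martingale differences with $|d_{k+1}|\le v_k$, where $v_k$ is $\F_k$-measurable. Let $L_m>0$ be deterministic. Almost surely, for all large $m$ and all $n>m$,
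\[
\Big|\sum_{m\le k<n}d_{k+1}\Big|\le C\Big(L_m\sum_{m\le k<n}v_k^2+\frac{\log m}{L_m}\Big).
\]
\end{lemma}
\begin{proof}
It suffices to treat one coordinate. By Hoeffding's lemma,
\[
\exp\Big(\pm L_m\sum_{m\le k<n}d_{k+1}-\tfrac12L_m^2\sum_{m\le k<n}v_k^2\Big),\qquad n\ge m,
\]
is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $m^2$ is at most $m^{-2}$. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{lem:trace}
Let Assumption~\ref{ass:data} hold and let $\tau>1/\kappa$. Almost surely $h_k=O(k^\tau)$. Moreover, for any nonincreasing positive sequence $v_k=O(k^{-c})$ with $c>2\tau$,
\[
\sum_{m\le k<n}v_kh_k^2\le C\Big(\sum_{m\le k<n}v_k+m^{2\tau-c}\Big),\qquad 1\le m<n .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Moments.} Constants in this step are deterministic. For $1\le p<\kappa$, let $\chi_p=(I-K_p)^{-1}\mathbf 1\ge\mathbf 1$ and $V_k=\chi_p(X_k)h_k^p$. From $h_{k+1}\le g_kh_k+C$ we get $h_{k+1}^p\le g_k^ph_k^p+Ch_k^{p-1}$. Since $K_p\chi_p=\chi_p-\mathbf 1$,
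\begin{equation}\label{eq:drift}
\E[V_{k+1}|\F_k]\le V_k-h_k^p+Ch_k^{p-1}\le V_k-\tfrac12h_k^p+C .
\end{equation}
As $h_k^p\le V_k\le Ch_k^p$, this implies $\sup_k\E h_k^p<\infty$. Taking $p\in(\max\{1,1/\tau\},\kappa)$ gives
\begin{equation}\label{eq:sum}
\sum_{k\ge1}(k^{-\tau}h_k)^p<\infty\quad\text{almost surely}.
\end{equation}
This proves the first claim.

\textbf{Step 2: Unweighted sums.} We show that
\begin{equation}\label{eq:window}
\sum_{m\le k<n}h_k^2\le C(n-m+m^{2\tau}),\qquad m<n\le2m .
\end{equation}
If $\kappa\le2$, then $p<2$ in (\ref{eq:sum}). Hence $\sum_k(k^{-\tau}h_k)^2<\infty$, which implies (\ref{eq:window}).

If $\kappa>2$, use (\ref{eq:drift}) with $p=2$, and put $d_{k+1}=V_{k+1}-\E[V_{k+1}|\F_k]$. Then $|d_{k+1}|\le Ch_k^2$ with deterministic $C$, and
\[
\tfrac12\sum_{m\le k<n}h_k^2\le V_m+C(n-m)+\sum_{m\le k<n}d_{k+1}.
\]
Choose $\tau'\in(1/\kappa,\tau)$ and apply Lemma~\ref{lem:ville} with $L_m=m^{-\tau-\tau'}$. By Step 1, $h_k^2\le Cm^{2\tau'}$ for $k\le2m$. So the last sum is at most
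\[
Cm^{\tau'-\tau}\sum_{m\le k<n}h_k^2+Cm^{\tau+\tau'}\log m .
\]
For large $m$ the first term can be absorbed into the left side, and (\ref{eq:window}) follows. The finitely many remaining $m$ are covered by enlarging $C$.

\textbf{Step 3: Weighted sums.} Cut $[m,n)$ into dyadic blocks starting at $m_i=2^im$. By (\ref{eq:window}), the partial sums of $h_k^2-C$ in block $i$ are at most $Cm_i^{2\tau}$. Summation by parts bounds the sum of $v_k(h_k^2-C)$ over that block by $Cv_{m_i}m_i^{2\tau}=O(m_i^{2\tau-c})$. These bounds form a convergent geometric series.
\end{proof}

\section*{Appendix C: Proof of Lemma~\ref{lem:noise}}

Fix $\tau\in(1/\kappa,b)$. Sums without limits run over $m\le k<n$. By Proposition~\ref{prop:poisson}, $T^s_{m,n}=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\sum s_kD_{k+1}z_k,& T_2&=\sum s_k(U_kz_k-U_{k+1}z_{k+1}),\\
T_3&=\sum s_kU_{k+1}(z_{k+1}-z_k),& T_4&=\sum s_k\iota_{k+1}(e_k,e_k).
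\end{align*}

\textbf{Step 1: The martingale term.} The vectors $d_{k+1}=s_kD_{k+1}z_k/Z_k$ are martingale differences, bounded by a deterministic multiple of $s_kh_k$. Since $Z_k$ is nondecreasing, summation by parts gives
\begin{equation}\label{eq:T1}
|T_1|\le2Z_n\max_{m<l\le n}\Big|\sum_{m\le k<l}d_{k+1}\Big| .
\end{equation}
For $r>0$, apply Lemma~\ref{lem:ville} with $L_m=m^r\log m$ and Lemma~\ref{lem:trace} with $v_k=s_k^2$. For large $m$,
\begin{equation}\label{eq:T1b}
|T_1|\le CZ_n\Big(m^r\log m\,\Big(\sum s_k^2+m^{2\tau-2c}\Big)+m^{-r}\Big).
\end{equation}

\textbf{Step 2: The remaining terms.} In the dyadic block starting at $m_i=2^im$, the partial sums of $U_kz_k-U_{k+1}z_{k+1}$ have norm at most $CZ_nm_i^\tau$. Summing by parts in each block gives $|T_2|\le CZ_nm^{\tau-c}$.

Next, (\ref{eq:alg}) gives $|z_{k+1}-z_k|\le C\beta_kh_k(Z_k+|\iota_{k+1}|)$. Apply Lemma~\ref{lem:trace} with $v_k=s_k\beta_k$, and note that $2\tau-c-b\le\tau-c$. We obtain
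\begin{equation}\label{eq:rest}
|T_2|+|T_3|+|T_4|\le CZ_n\Big(m^{\tau-c}+\sum s_k\beta_k\Big)+J_m,
\end{equation}
where
\[
J_m=C\sum_{k\ge m}\beta_k^2h_k^2|\iota_{k+1}|+\sup_{n>m}|T_4| .
\]
For bounded rewards $J_m=0$. Otherwise $\sum_{k\ge0}\beta_k^2<\infty$, so $\sum_{k\ge0}\beta_k^2h_k^2<\infty$ by Lemma~\ref{lem:trace}. Since $\E[\iota_{k+1}^2|\F_k]$ is bounded, the nonnegative series in $J_m$ has summable conditional means, and the martingale in $T_4$ has summable conditional variances. Both converge almost surely, so $J_m\to0$.

\textbf{Step 3: Part (i).} Given $0<r<\min\{c/2,c-1/\kappa,b\}$, choose $\tau$ so that also $r<c-\tau$. Substitute $\sum s_k^2\le Cm^{-c}t^s_{m,n}$ and $\sum s_k\beta_k\le Cm^{-b}t^s_{m,n}$ into (\ref{eq:T1b}) and (\ref{eq:rest}). This proves (i) with $\varepsilon_m=Cm^{-r}+J_m$.

\textbf{Step 4: Part (ii).} If $\sum_{k\ge0}s_k\beta_k<\infty$, then $\sum_{k\ge0}s_k^2<\infty$, and $\sum_{k\ge0}s_k^2h_k^2<\infty$ by Lemma~\ref{lem:trace}. Hence $\sum_{k\ge0}d_{k+1}$ converges almost surely. The first assertion follows from (\ref{eq:T1}) and (\ref{eq:rest}).

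If $c+b>1$, then $c>1/2$, so $\sum s_k^2\le Cm^{1-2c}$ and $\sum s_k\beta_k\le Cm^{1-c-b}$. Given $r>0$ in the stated range, choose $\tau$ with $r<c-\tau$. The rate follows from (\ref{eq:T1b}) and (\ref{eq:rest}). \qed

\section*{Appendix D: Proof of Lemma~\ref{lem:lin}}

Write $t_{j,n}=t^s_{j,n}$. Choose $c_0>0$ and $m_0\ge1$ such that $s_k|Q|\le1$ and $r/k\le(q-2c_0)s_k$ for $k\ge m_0$. Since $\log(n/j)\le\sum_{j\le k<n}1/k$,
\begin{equation}\label{eq:weight}
n^re^{-qt_{j,n}}\le j^re^{-2c_0t_{j,n}},\qquad m_0\le j\le n .
\end{equation}
Fix $n$, and put $F_j=\sum_{j\le k<n}f_k$ and $x_j'=x_j+F_j$. Then $x'_n=x_n$ and
\[
x'_{j+1}=(I-s_jQ)x'_j+s_j(p_j+QF_j).
\]
Using $|I-s_jQ|\le e^{-qs_j}$ and $qs_j\le1$, we find
\[
|x_n|\le e^{-qt_{m,n}}(|x_m|+|F_m|)+e\sum_{m\le j<n}s_je^{-qt_{j,n}}\big(|p_j|+|Q||F_j|\big).
\]
Multiply by $n^r$ and apply (\ref{eq:weight}). The claim follows because $(1+t)e^{-c_0t}$ is bounded on $[0,\infty)$ and $\sum_js_je^{-c_0t_{j,n}}\le\int_0^\infty e^{-c_0t}\,dt$. \qed

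\section*{Appendix E: Proofs of Propositions~\ref{prop:div} and~\ref{prop:sharp}}

\subsection*{Example 1}

We claim that if $s_k>0$ is nonincreasing, $r\ge0$ and $\sum_k(k^rs_k)^\kappa=\infty$, then
\begin{equation}\label{eq:spike}
\limsup_kk^rs_ke_k\mathbf 1\{|\delta_k|\ge1\}=\infty\quad\text{almost surely}.
\end{equation}
Let $t_1<t_2<\cdots$ be the times at which action $0$ is taken. Put $k_i=t_{i+1}-1$ and $\ell_i=k_i-t_i$. The $\ell_i$ are i.i.d.\ with $\mathbb P(\ell_i\ge l)=p_0^l$, and $e_{k_i}\ge G^{\ell_i}$. Thus
\[
\mathbb P(G^{\ell_i}\ge x)\ge p_0\min\{1,x^{-\kappa}\},\qquad x>0 .
\]
Fix an integer $N>1/(1-p_0)$. By the strong law of large numbers, $i\le k_i\le Ni$ for all large $i$. Monotonicity of $s$ gives $\sum_i(i^rs_{Ni})^\kappa=\infty$. By the second Borel--Cantelli lemma, for each integer $J\ge1$ we have $i^rs_{Ni}G^{\ell_i}\ge J$ infinitely often. Hence the events $E_k=\{k^rs_ke_k\ge J\}\in\F_k$ occur infinitely often.

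Since $\delta_k=R_{k+1}-(1-\gamma)\theta_k$, we have $\mathbb P(|\delta_k|\ge1\mid\F_k)\ge1/2$. By the conditional Borel--Cantelli lemma, $E_k\cap\{|\delta_k|\ge1\}$ also occurs infinitely often. This proves (\ref{eq:spike}).

Now $\omega_{k+1}-(1-\beta_k)\omega_k=\beta_ke_k\delta_k$. With $s=\beta$, (\ref{eq:spike}) gives Proposition~\ref{prop:div}(i), on taking $r=0$, and the statement about $\omega_k$ in Proposition~\ref{prop:sharp}(i).

Under Assumption~\ref{ass:step}, Theorem~\ref{thm:conv} gives $\omega_k\to0$. Since $\theta_{k+1}-\theta_k=\alpha_ke_k(\delta_k-\gamma(1-\lambda)\omega_k)$, taking $s=\alpha$ gives the statement about $\theta_k$. Finally, by H\"older's inequality,
\[
\infty=\sum_{k\ge1}\alpha_k\le\Big(\sum_{k\ge1}(k^r\alpha_k)^\kappa\Big)^{1/\kappa}\Big(\sum_{k\ge1}k^{-r\kappa/(\kappa-1)}\Big)^{1-1/\kappa},
\]
and the last factor is finite for $r>1-1/\kappa$.

\subsection*{Example 2}

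Put $m_k=\beta_k/(2-\beta_k)$, so that $\beta_k-(1-\beta_k)m_k=m_k$. For power step-sizes we have $m_k-m_{k+1}=O(\alpha_k\beta_k)$ and $\beta_k/\beta_{k+1}=1+O(\alpha_k)$, with absolute constants.

\textbf{Case (a).} Let $\varrho_k=\omega_k/\theta_k$ and $d_k=\varrho_k+\varsigma_km_k$. By (\ref{eq:scalar}),
\[
\theta_{k+1}/\theta_k=1+\alpha_k\big(\varsigma_k-(1+\varsigma_k)\varrho_k\big),\qquad
\omega_{k+1}/\theta_k=(1-\beta_k)d_k+\varsigma_km_k .
\]
Suppose that $\theta_k>0$ and $|d_k|\le\beta_k$, as is true for $k=0$. For large $k_0$ it follows that $\theta_{k+1}>0$. Since $\varsigma_{k+1}=-\varsigma_k$, we also get $d_{k+1}=(1-\beta_k)d_k+O(\alpha_k\beta_k)$. Hence
\[
|d_{k+1}|/\beta_{k+1}\le(1-\beta_k)|d_k|/\beta_k+C\eta_k\beta_k
\]
with an absolute constant $C$. Take $k_0$ so large that $C\eta_0\le1$. By induction, $\theta_k>0$ and $|d_k|\le\beta_k$ for all $k$. The same recursion and $\eta_k\to0$ then give $d_k=o(\beta_k)$. Therefore
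\[
\log(\theta_{k+1}/\theta_k)=\alpha_k\varsigma_k+\tfrac12(1+\varsigma_k)\alpha_k\beta_k+o(\alpha_k\beta_k).
\]
Summing and bounding the alternating series, we obtain, as $m\to\infty$ and uniformly in $n>m$,
\[
\log(\theta_n/\theta_m)=\big(\tfrac12+o(1)\big)\sum_{m\le k<n}\alpha_k\beta_k+O(\alpha_m).
\]
If $a+b\le1$, then $\theta_n\to\infty$. If $a+b>1$, then $\theta_\infty-\theta_m\asymp m^{1-a-b}$, since $b<1$.

\textbf{Case (b).} Here $\theta_{k+1}-\theta_k=\alpha_k(\varsigma_k-\theta_k)$. Let $I_j=[2^j,2^j+\lfloor2^{ja}\rfloor)$. On the event that $k^{a/2}\theta_k$ is bounded, summing over $I_j$ shows that $2^{ja/2}\sum_{k\in I_j}\alpha_k\varsigma_k$ is bounded in $j$. These variables are independent, have variances bounded below, and are asymptotically normal after standardization. By the second Borel--Cantelli lemma they are almost surely unbounded, so the event has probability zero.

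Theorem~\ref{thm:rate} gives $\theta_k=O(k^{-b/2})$, because $\min\{a/2,b\}>b/2$. The same argument, with $b$ in place of $a$, therefore applies to $\omega_{k+1}-\omega_k=\beta_k(\varsigma_k-\theta_k-\omega_k)$.

\textbf{Case (c).} Suppose that $\theta_k=o(\beta_k)$. Then $d_k=\omega_k+\varsigma_km_k$ satisfies $d_{k+1}=(1-\beta_k)d_k+o(\beta_k^2)$, so $d_k=o(\beta_k)$. Substituting into (\ref{eq:scalar}) gives
\[
\theta_{k+1}-\theta_k=\alpha_k\varsigma_k+\big(\tfrac12+o(1)\big)\alpha_k\beta_k .
\]
Hence $\theta_{2n}-\theta_n\asymp n^{1-a-b}\ge n^{-b}$, a contradiction.

\textbf{Case (d).} Here $\omega^*=1$, and (\ref{eq:scalar}) gives
\[
\theta_{k+1}-\theta_k=\eta_k(w_{k+1}-w_k)-\alpha_k\varsigma_kw_k-\alpha_k\varsigma_k .
\]
Choose $r\in(\max\{0,b-1/2\},b/2)$, so that $w_k=O(k^{-r})$ by Theorem~\ref{thm:rate}. By summation by parts, the sum of the first term over $k\ge n$ is $O(n^{b-a-r})=o(n^{1/2-a})$. The martingale $\sum_kk^{a-1/2}\alpha_k\varsigma_kw_k$ has summable conditional variances and therefore converges. Another summation by parts shows that the tail sum of the second term is $o(n^{1/2-a})$.

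Thus, if $n^{a-1/2}(\theta_n-\theta_\infty)$ is bounded, so is $2^{j(a-1/2)}\sum_{2^j\le k<2^{j+1}}\alpha_k\varsigma_k$. As in case (b), this has probability zero.

\textbf{Case (e).} If $\theta_k>0$ and $|\omega_k|\le\theta_k/6$, then
\[
\theta_{k+1}\ge(1+\alpha_k/4)\theta_k,\qquad|\omega_{k+1}|\le(1+3\beta_k)\theta_k/6\le\theta_{k+1}/6 .
\]
By induction these inequalities hold for all $k$, and $\sum_k\alpha_k=\infty$ gives $\theta_k\to\infty$. \qed

\end{document}
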